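# Approximation Algorithms for Constraint Satisfaction with Locally Bounded Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Makarychev, Makarychev and Vijayaraghavan showed that graph partitioning becomes much easier when the edges cut by a hidden solution are random, even if all other edges are adversarial. We prove a worst-case counterpart that covers the whole tractable side of the CSP dichotomy.

Fix a finite tractable language of binary constraints. Suppose that we are given budgets $b_v$, and that some assignment violates constraints of weight at most $b_v$ at each variable $v$. We find in deterministic polynomial time an assignment of cost $O(\log n\log\log n)\sum_v b_v$. For languages of bounded width, the same holds for every arity. Unless P = NP, a factor $\Omega(\log n)$ is necessary for some tractable binary language, and no polylogarithmic factor is possible for some tractable ternary language.

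As an application, every tractable CSP of arity $k$ has a constant factor approximation in the semi-random model, measured against the noise level $m$, when $m\ge n^{\lceil k/2\rceil+\delta}$ for a fixed $\delta>0$.

## 1 Introduction

### 1.1 Overview

Many problems are easy when they have a perfect solution and hard when they have only a nearly perfect one. Gaussian elimination solves a consistent linear system over $\mathbb F_2$. Once 1% of the equations are corrupted, it is NP-hard to satisfy 51% of them [13]. Horn formulas are easy to solve, but the minimum number of violated Horn clauses is hard to approximate within $2^{\log^{1-\delta}n}$ [14].

Makarychev, Makarychev and Vijayaraghavan [17] found a way around such barriers for graph partitioning. They regard the edges cut by a hidden partition as noise. They assume that the noise is random, and leave the rest of the graph to an adversary. If the noise is not too sparse, they find a solution whose cost is within a constant factor of the expected amount of noise.

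This result raises two questions. Which problems that are easy without noise remain easy with it? And what property of the noise makes them so?

For constraint satisfaction problems (CSPs) with binary constraints, we show that *all* tractable problems remain easy, up to a nearly logarithmic factor. The only property needed is that the noise does not pile up on individual variables. Think of a network whose nodes hold unknown values and whose links report relations between these values. An adversary designs the network and chooses which links lie. We ask only that each node have few lying links.

**Our model and results.** We call a finite constraint language $\Gamma$ *tractable* if it has a weak near-unanimity polymorphism. By the theorem of Bulatov [5] and Zhuk [22], CSP($\Gamma$) is in P for these languages and NP-complete for all others.

**Definition 1.1.** (LOCALLY BOUNDED NOISE) *The input consists of $n$ variables, hard constraints, weighted soft constraints, and a budget $b_v$ for each variable. It is promised that some assignment satisfies all hard constraints and, for each $v$, violates soft constraints on $v$ of total weight at most $b_v$.*

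**Aim:** *Satisfy the hard constraints and violate soft constraints of small total weight compared with $\sum_v b_v$.*

**Informal Theorem.** *Let $\Gamma$ be tractable. If the soft constraints are binary, or if $\Gamma$ has bounded width, we find a solution of cost $O(\log n\log\log n)\sum_v b_v$.*

For example, suppose that some assignment violates at most an $\varepsilon$ fraction of the constraints at every variable. Then we violate an $O(\varepsilon\log n\log\log n)$ fraction overall. Binary languages can encode both linear equations and Horn clauses, so a bound on the total noise alone gives no such guarantee.

Both the factor and the restriction on arity are nearly forced.

**Informal Theorem.** *Unless P = NP, a factor $\Omega(\log n)$ is necessary for some tractable binary language, and no polylogarithmic factor is possible for some tractable ternary language.*

Next, we extend the model of [17] to all languages.

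**Definition 1.2.** (SEMI-RANDOM MODEL) *Let all relations of $\Gamma$ have arity $k\ge2$, let $V$ be a set of $n$ variables, and let $m\le n^k$.*

1. *Nature puts each tuple of $V^k$ into a set $\mathcal W$ independently with probability $m/n^k$.*
2. *The adversary sees $\mathcal W$. It then chooses an assignment $\sigma$ and any set of unweighted constraints such that every constraint violated by $\sigma$ has its scope in $\mathcal W$.*

As in [17], we compare the cost with the noise level $m$, and not with the optimum of the final instance.

**Informal Theorem.** *Let $\Gamma$ be tractable and fix $\delta>0$. With high probability, we find a solution of cost $O(m)$ if $m\ge n^{\lceil k/2\rceil+\delta}$. We find one of cost $O(m\log n\log\log n)$ if $m\ge n^{\lceil k/2\rceil}\log n$.*

For every other language, cost $O(m)$ is NP-hard to achieve when $m\le n^{k-\delta}$. For the cut problems in [17], polylogarithmic average noise degree already gives a constant factor. We show that this fails for some tractable binary language, unless NP = RP.

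Two gaps remain. One is the factor $\log\log n$. The other is the exponent for odd $k$, which might be $k/2$. Our results also do not cover global cardinality constraints, such as the one in Balanced Cut.

### 1.2 Prior Research

An algorithm is *robust* if it satisfies almost all constraints of every almost satisfiable instance. Barto and Kozik [2] gave robust algorithms for all languages of bounded width. If the optimum violates an $\varepsilon$ fraction of the constraints, they violate an $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$ fraction. No other language has a robust algorithm unless P = NP [8]. See [4] for recent work. We show that, for binary constraints, a local noise bound $\varepsilon=o(1/(\log n\log\log n))$ moves this boundary from bounded width to tractability.

Semi-random instances with arbitrary satisfied constraints were studied for Unique Games by Kolla, Makarychev and Makarychev [15], and for cut problems in [17]. Later work treated permutation-invariant noise [18] and almost linear running time [7]. Guruswami, Hsieh, Kothari and Manohar [12] nearly solve $k$-XOR on an arbitrary hypergraph with $\tilde\Omega(n^{k/2})$ edges and independently flipped right-hand sides. Their threshold is better than ours for odd $k$, but their hypergraph is fixed before the noise is drawn.

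**Other Related Research.** Bounds on the cost at each vertex appear as objectives in clustering and cut problems [6]. We use them as a promise, and bound the total cost of the output.

**Comparison of Techniques.** The algorithm of [17] deletes edges until little noise remains, and then calls a worst-case approximation algorithm. For a general language there is no good algorithm to call, and one remaining error can defeat an exact solver. The algorithm of [12] splits scopes into halves, decomposes the resulting graph into expanders, and identifies the errors in each piece exactly. We use the same splitting, and our Step 2 plays a similar role. However, we do not identify all the errors.

Our region growing argument adapts that of Seymour [19] and of Even, Naor, Schieber and Sudan [11]. Our acyclicity condition is one of the conditions defining the weak Prague instances of [2]. Brady [3] uses Ramsey theory in the study of such weak consistency conditions. Our algebraic tools are due to Zhuk [24].

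### 1.3 Our Techniques

The algorithm deletes soft constraints of small total weight and solves the rest exactly. The hidden assignment $\sigma$ may still violate many surviving constraints. The main point is that *some other* assignment satisfies all of them.

We delete constraints for three purposes, which correspond to the three nontrivial kinds of tractable Boolean CSP.

1. As for Horn-SAT, every value must be supported by every constraint.
2. As for linear equations, one part of each constraint must be free of noise. View a binary relation $R$ as a bipartite graph, and let $\overline R$ say that two values lie in the same component. We ensure that $\sigma$ satisfies $\overline R$ for each surviving constraint.
3. As for 2-SAT, no cycle of implications may contain two different statements about one variable.

The last two goals are multicut problems. Each demand pair comes with its own metric, which is a fractional guess at the noise. All these metrics obey the same local budgets, so we can charge the cuts to a single measure on the variables.

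The Structural Theorem says that the three conditions imply satisfiability. To prove it, we use a Ramsey theorem for partial orders to build a very large cycle-consistent cover of the instance. Zhuk's theory shrinks the domains of the cover, and the Ramsey property carries the result back. The cover appears only in the analysis.

**Organization.** Section 2 contains definitions. Section 3 states the Noise Removal Theorem and derives its applications. Section 4 gives the algorithm, and Section 5 proves the Structural Theorem. The lower bounds are in Section 6.

## 2 Preliminaries

Languages and their domains are finite and fixed. Constants in $O(\cdot)$ may depend on them. We assume that $n$ is sufficiently large.

### 2.1 Languages and Algebras

A *polymorphism* of $\Gamma$ is an operation on the domain $D$ that preserves all relations of $\Gamma$. A *weak near-unanimity* (WNU) operation satisfies $f(y,x,\dots,x)=f(x,y,\dots,x)=\dots=f(x,\dots,x,y)$.

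We may replace $\Gamma$ by its core, since composing an assignment with a retraction onto the core violates no new constraint. A tractable core has an idempotent WNU polymorphism $f$. It can be chosen *special*, meaning that $f(x,\dots,x,f(x,\dots,x,y))=f(x,\dots,x,y)$ [24, Section 2.1]. We work in the algebra $(D;f)$. When we use the assumption of bounded width, we instead equip $D$ with all idempotent polymorphisms.

A *subuniverse* is a subset closed under the operations, and $\operatorname{Sg}(P)$ is the subuniverse generated by $P$. Intersections, projections and compositions of invariant relations are invariant. The invariant relations of bounded arity form a tractable language that contains all singletons. So, given an instance with such relations, we can find a solution in polynomial time. We can also compute the unary and binary projections of its solution set.

By identifying coordinates, we assume that each scope consists of distinct variables.

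### 2.2 Consistency

Give each variable $v$ a nonempty subuniverse $D_v$ as its domain, and restrict all relations to these domains. An instance is *1-consistent* if each relation projects onto $D_v$ for each $v$ in its scope. It is *cycle-consistent* if, in addition, the following holds. For every closed walk from $v$ to $v$ through constraints, the composition of their binary projections along the walk contains $(a,a)$ for all $a\in D_v$.

**Definition 2.1.** *The* implication digraph *has a node $(v,A)$ for each variable $v$ and each $A\subseteq D_v$. A constraint whose scope contains $u$ and $v$ (possibly equal) gives an arc $(u,A)\to(v,A')$ if every tuple $\tau$ of its relation with $\tau_u\in A$ has $\tau_v\in A'$. The instance is* acyclic *if no strongly connected component contains two nodes $(v,A)\ne(v,A')$.*

Let $R\subseteq D_u\times D_v$ project onto both factors. Its *rectangular closure* $\overline R$ consists of the pairs in $D_u\times D_v$ that are connected in the bipartite graph $R$. We have $\overline R=(R\circ R^{-1})^j\circ R$ for large $j$. Hence $\overline R$ is invariant whenever $R$ is.

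### 2.3 Noise Vectors

Let $w_e$ be the weight of the soft constraint $e$, and let $b(V)=\sum_v b_v$. The *cost* of an assignment is the weight of the soft constraints that it violates. Its *noise vector* is the indicator vector of these constraints.

**Definition 2.2.** *A vector $x\ge0$ indexed by soft constraints is* $b$-bounded *if $\sum_{e\ni v}w_ex_e\le b_v$ for all $v$.*

*Suppose that the soft constraints are binary and have unit weights. Let $X_{uv}$ be the sum of $x_e$ over the constraints on $\{u,v\}$, and let $J$ be the all-ones matrix. We call $x$* $(d,\gamma)$-mixing *if all row sums of $X$ are at most $d$, and $X\le \frac dnJ+Z$ entrywise for some matrix $Z$ of spectral norm at most $\gamma d$.*

Both properties are preserved when entries of $x$ decrease. If $x$ is mixing, then for all $S,T\subseteq V$,
$$1_S^{\top}X1_T\le d\cdot\min\Big\{|S|,\ \frac{|S||T|}{n}+\gamma\sqrt{|S||T|}\Big\}.\tag{1}$$

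## 3 Noise Removal and Applications

**Theorem 3.1.** (NOISE REMOVAL) *Let $\Gamma$ be tractable. Consider an instance over $\Gamma$ with $n$ variables, and a hidden assignment $\sigma$ that satisfies its hard constraints. In each case below, a deterministic polynomial-time algorithm finds an assignment that satisfies the hard constraints and has the stated cost.*

*I. Suppose that the noise vector of $\sigma$ is $b$-bounded, for given budgets $b$. If the soft constraints have arity at most two, or if $\Gamma$ has bounded width, the cost is $O(b(V)\log n\log\log n)$.*

*II. Fix $\alpha>0$. Suppose that the soft constraints are binary with unit weights, and that the noise vector of $\sigma$ is $(d,n^{-\alpha})$-mixing, for a given $d$. Then the cost is $O_\alpha(dn)$.*

We prove the theorem in Section 4. The bound for relative noise in the introduction follows by setting $b_v=\varepsilon\sum_{e\ni v}w_e$.

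### 3.1 Higher Arity

Part I extends to all tractable languages if the budgets are placed on halves of scopes.

**Corollary 3.2.** *Let $\Gamma$ be tractable, with all relations of arity $2h$. Suppose that we are given weighted constraints and budgets $b_s$ for $s\in V^h$. Suppose also that some assignment violates, for every $s$, weight at most $b_s$ among the constraints whose scope begins or ends with $s$. Then we can find an assignment of cost $O(\log n\log\log n)\sum_s b_s$ in polynomial time.*

*Proof.* We build a binary instance with domain $D^h$. It has a variable for each $v\in V$, whose first coordinate represents the value of $v$. It also has a left and a right variable for each $s\in V^h$, both with budget $b_s$. Hard constraints say that their $i$-th coordinates equal the value of $s_i$. A constraint with scope $(s,t)$ becomes a soft constraint between the left variable $s$ and the right variable $t$. The WNU polymorphism, applied coordinatewise, preserves all these relations. Now apply Theorem 3.1. □

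### 3.2 Semi-random Instances

**Theorem 3.3.** *Let $\Gamma$ be tractable of arity $k\ge2$, let $h=\lceil k/2\rceil$, and fix $\delta>0$. There is a deterministic polynomial-time algorithm that, given $m$, has the following guarantee with probability $1-o(1)$ over $\mathcal W$, for all choices of the adversary. Its cost is $O(m\log n\log\log n)$ if $m\ge n^h\log n$, and $O_\delta(m)$ if $m\ge n^{h+\delta}$.*

*Proof.* If $k$ is odd, replace each constraint by $n$ copies, appending every variable in turn as a dummy coordinate. This multiplies all costs by $\omega=n^{2h-k}$. Put
$$N=n^h,\qquad \varepsilon=m/n^k,\qquad \nu=m/N,\qquad d=\varepsilon N=\omega\nu .$$
Let $W_0$ be the $n^h\times n^{k-h}$ indicator matrix of $\mathcal W$. Let $W$ be the $N\times N$ matrix obtained by repeating each column of $W_0$ exactly $\omega$ times.

Since $\nu\ge\log n$, the Chernoff bound shows that all row and column sums of $W$ are $O(d)$ with high probability. Each scope carries at most $|\Gamma|$ constraints. So Corollary 3.2 applies with budgets $O(d)$. As $dN=\omega m$, this gives the first bound.

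By the matrix Bernstein inequality [21], with high probability
$$\|W-\varepsilon J\|=\sqrt\omega\,\|W_0-\varepsilon J\|=O\big(\sqrt{\omega d\log n}\big)=O\big(d\sqrt{\log n/\nu}\big).$$
The binary instance from Corollary 3.2 has $n'\le3N$ variables. The matrix of its noise vector is entrywise at most $|\Gamma|$ times the adjacency matrix of the bipartite graph $W$. If $\nu\ge n^\delta$, the noise vector is therefore $(O(d),(n')^{-\delta/(3h)})$-mixing. Part II of Theorem 3.1 gives cost $O_\delta(\omega m)$ in the binary instance, and hence $O_\delta(m)$ in the original one. □

For even $k\ge 4$, the exponent $k/2$ matches the conjectured threshold for noisy random $k$-XOR (see [12]). Such a system with a small constant noise rate fits our model, and a constant factor algorithm would distinguish it from a fully random system.

## 4 Noise Removal Algorithm

Call a vector *admissible* if it is $b$-bounded (in part I) or $(d,n^{-\alpha})$-mixing (in part II). In part II, put $b_v=d$. If $b(V)=0$, we solve the instance exactly. Otherwise, in part I we add $b(V)/n$ to each budget, so that afterwards $b_v\ge b(V)/(2n)$.

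Let $c\ge3$ be a sufficiently large constant depending on $\Gamma$. In a *lifted digraph*, each node lies over a variable, with at most $c$ nodes over each. An arc is either *free* or *labeled* by a soft constraint $e$. In the second case, its ends lie over two distinct variables of $e$. Each constraint labels at most $c$ arcs. A vector $x$ gives length $x_e$ to the arcs labeled $e$ and length $0$ to the free arcs.

We use two subroutines. The first, Test$(s,t)$, does one of two things:

- it returns a vector $x$ such that $x/2$ is admissible and $\operatorname{dist}_x(s,t)\ge1$; or
- it correctly reports that no admissible $x$ has $\operatorname{dist}_x(s,t)\ge1$.

The distance condition is linear once we introduce node potentials. So in part I, the test is a linear program. In part II, we minimize the convex function $\|Z\|$ subject to the linear conditions, up to an additive error $n^{-\alpha}d$.

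The second subroutine is the following. A *demand* is a pair of nodes $(s,t)$ together with a vector $x$ such that $x/c$ is admissible and $\operatorname{dist}_x(s,t)\ge1$. Different demands may have different vectors.

**Lemma 4.1.** (SEPARATION) *Given a lifted digraph and a list of demands, we can find in polynomial time a set $F$ of soft constraints with the following property. After the arcs labeled by $F$ are removed, no demand pair lies in one strongly connected component. The weight of $F$ is $O(b(V)\log n\log\log n)$ in part I and $O_\alpha(dn)$ in part II.*

The algorithm maintains subuniverses $D_v$, initially equal to $D$, and restricts all relations to them. Whenever a domain shrinks, it restores all soft constraints and restarts from Step 1.

---

**Noise Removal Algorithm**

1. *Support.* A constraint on $v$ *supports* $a\in D_v$ if some tuple of its relation has value $a$ at $v$. Let $P_v$ be the set of $a$ such that the soft constraints on $v$ not supporting $a$ have weight at most $b_v$. Set $D_v\leftarrow\operatorname{Sg}(P_v)$ for all $v$. If no domain shrank, delete every soft constraint that fails to support some $a\in P_v$ at one of its variables $v$.

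2. *Components.* (Skip this step in the bounded width case.) For each surviving binary soft constraint $e$ with scope $(u,v)$ and relation $R$, join the nodes $(u,R,1)$ and $(v,R,2)$ by two opposite arcs labeled $e$. Run Test on each such pair. Make the pair a demand if Test returns a vector. Delete the set $F$ given by Lemma 4.1.

3. *Noise-free part.* Let $H\subseteq\prod_vD_v$ be the set of assignments that satisfy the hard constraints. If Step 2 was run, also require $\overline R$ for each surviving binary soft constraint with relation $R$. Compute the unary and binary projections of $H$. Set $D_v\leftarrow\operatorname{pr}_vH$ for all $v$.

4. *Cycles.* View $H$ as a single constraint on all variables. Build the implication digraph of $H$ and the surviving soft constraints. Arcs given by $H$ are free, and the others are labeled. Let $P'_v$ be the set of $a$ for which Test$((v,\{a\}),(v,D_v\setminus\{a\}))$ returns a vector $x^{v,a}$. Set $D_v\leftarrow\operatorname{Sg}(P'_v)$ for all $v$. If no domain shrank, make each pair $((v,A),(v,A'))$ with $A\not\subseteq A'$ a demand, with vector $x^v=\sum_{a\in P'_v}x^{v,a}$. Delete the set $F$ given by Lemma 4.1.

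5. Return an exact solution of the hard constraints and the surviving soft constraints.

---

*Proof of Theorem 3.1.* There are at most $|D|n$ restarts, so the running time is polynomial. We check that $\sigma_v\in D_v$ throughout, and record what each step achieves in the last pass.

**Step 1.** A constraint that does not support $\sigma_v$ is violated by $\sigma$. Hence $\sigma_v\in P_v$. The deleted weight is at most $|D|\,b(V)$. The projection of a surviving relation to $v$ is a subuniverse containing $P_v$, so it equals $D_v$. In particular, surviving unary constraints are trivial, and we ignore them.

**Step 2.** If the pair of a constraint $e$ is a demand, then $e$ is deleted, since its two arcs form a cycle. So for a surviving constraint, Test returned no vector. The noise vector of $\sigma$ is admissible and has entries in $\{0,1\}$. Hence some path from $(u,R,1)$ to $(v,R,2)$ uses only constraints satisfied by $\sigma$. The values of $\sigma$ along this path form a walk in the bipartite graph $R$. Thus $(\sigma_u,\sigma_v)\in\overline R$.

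**Step 3.** It follows that $\sigma\in H$.

**Step 4.** All relations now project onto their domains. So the arcs within one variable are just the inclusions $A\subseteq A'$, and these are free. The implication digraph is therefore a lifted digraph.

Call a node $(u,A)$ *true* if $\sigma_u\in A$. An arc from a true node to a false node must be labeled by a constraint that $\sigma$ violates. Hence $\sigma_v\in P'_v$.

We must also check that the demands are valid. The vector $x^v/(2|D|)$ is admissible, because the admissible vectors form a convex set containing $0$. Consider a path from $(v,A)$ to $(v,A')$, where $A\not\subseteq A'$. Let $R_1,\dots,R_j$ be the binary projections of the constraints along it, and let $\Pi=R_1\circ\dots\circ R_j$. Then $A\circ\Pi\subseteq A'$. So $\{a:(a,a)\in\Pi\}$ is a subuniverse disjoint from the nonempty set $A\setminus A'$.

Since $P'_v$ generates $D_v$, some $a\in P'_v$ has $(a,a)\notin\Pi$. The sets
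$$\{a\},\quad \{a\}\circ R_1,\quad\dots,\quad \{a\}\circ R_1\circ\dots\circ R_{j-1},\quad D_v\setminus\{a\}$$
give a path through the same constraints. Its $x^{v,a}$-length is at least 1. So the $x^v$-length of the original path is at least 1, as required.

**Step 5.** The instance formed by $H$ and the surviving soft constraints is 1-consistent and acyclic. If Step 2 was run, every element of $H$ also satisfies the rectangular closure of every surviving soft constraint. By Theorem 5.1 below, this instance has a solution, so Step 5 succeeds. The output violates only deleted constraints, whose weight is bounded by Step 1 and Lemma 4.1. □

### 4.1 Separation Procedure

*Proof of Lemma 4.1.* Give each node over $v$ the mass $b_v$, and write $\mu(S)$ for the mass of a set of nodes. We maintain a partition of the nodes into pieces, starting with one piece.

Suppose that a piece $P$ contains a demand pair $(s,t)$ with vector $x$. Measure $x$-distances in the original digraph. The sets $\{y\in P:\operatorname{dist}(s,y)<1/2\}$ and $\{y\in P:\operatorname{dist}(y,t)<1/2\}$ are disjoint. Assume that the first has mass at most $\mu(P)/2$. The other case is symmetric, with arcs reversed. For $r\in[0,1/2)$, let
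$$S_r=\{y\in P:\operatorname{dist}(s,y)\le r\}.$$
We choose a radius $r'$, add to $F$ the labels of all arcs from $S_{r'}$ to $P\setminus S_{r'}$, and split $P$ into these two sets. None of these arcs is free. Every strongly connected component of the remaining digraph lies within one piece. So when the process stops, all demands are separated.

It remains to choose the radii. Below we show that some ball satisfies (2) or (4). The algorithm finds one by trying all balls. The total of $w_ex_e$ over arcs with tails in a set $S$ is $O(\mu(S))$.

**Part I.** Let $L(r)=\ln(\mu(P)/\mu(S_r))$. Then $\ln2\le L(r)\le\Lambda$, where $\Lambda=\ln(2cn)$. Put $\kappa=8+8\ln(\Lambda/\ln2)$, and let $r$ minimize $\ln L(r)+\kappa r$. Comparison with the radius $0$ shows that $r\le1/8$.

Let $z=1/(4\kappa L(r))<1/8$. For $r'\in[r,r+z]$, minimality gives
$$L(r')\ge L(r)e^{-\kappa z}\ge L(r)-1/4 .$$
Hence $\mu(S_{r'})\le2\mu(S_r)$ and $L(r')\ge L(r)/2$.

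Choose $r'$ uniformly in this interval. An arc labeled $e$ is cut with probability at most $x_e/z$, and only if its tail lies in $S_{r+z}$. So for some $r'$, the cut has weight at most
$$O(\mu(S_r)/z)=O\big(\kappa\,\mu(S_{r'})\,L(r')\big).\tag{2}$$
Charge $O(\kappa\mu(y)L(r'))$ to each node $y\in S_{r'}$. For a fixed node, the values $L(r')$ sum to at most $\Lambda$ by telescoping. The total weight is $O(\kappa\Lambda\, b(V))$.

**Part II.** Now mass is proportional to cardinality. Put $p=|P|$ and $\gamma=n^{-\alpha}$. Let $r$ maximize
$$\sqrt{|S_r|/p}+\frac{\ln|S_r|}{\ln(cn)}-16r .$$
The first two terms are nondecreasing and lie in $[0,1]$. Hence $r\le1/8$, and for $0\le z\le1/4$,
$$\sqrt{|S_{r+z}|/p}\le\sqrt{|S_r|/p}+16z,\qquad |S_{r+z}|\le(cn)^{16z}|S_r|.\tag{3}$$
Let $z_0=\frac1{16}\max\{\sqrt{|S_r|/p},\,1/\ln(cn)\}$ and $S=S_{r+z_0}$. By (3), $|S|\le4|S_r|$.

Let $z_i=2^iz_0$, and let $I$ be the first index with $z_I>1/4$. Put $T_i=S_{r+z_i}$ for $1\le i<I$, and $T_I=P$. By (3), $|T_i|=O(z_i^2p)$.

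Choose $r'$ uniformly in $[r,r+z_0]$. Only arcs with tails in $S$ can be cut. Such an arc with head in $T_1$ is cut with probability at most $x_e/z_0$. If its head is in $T_i\setminus T_{i-1}$, its length is at least $z_{i-1}-z_0\ge z_i/4$. In both cases, the probability is at most $4x_e/z_i$. By (1), the expected number of cut arcs is at most
$$O(d|S|)\sum_{i=1}^I\frac1{z_i}\left(\frac{|T_i|}n+\min\Big\{1,\gamma\sqrt{|T_i|/|S|}\Big\}\right).$$
We bound the sum in three parts.

- The terms $|T_i|/(nz_i)$ sum to $O(p/n)$.
- The remaining terms with $|T_i|\le|S|/\gamma$ sum to at most $\sqrt\gamma/z_0=O(\sqrt\gamma\log n)$.
- If $|T_i|>|S|/\gamma$, then $z_i=\Omega_\alpha(1)$, by (3) or because $i=I$. These terms sum to $O_\alpha(1)$, and they occur only if $|S|<\gamma p$.

So for some $r'$, the number of cut arcs is
$$O_\alpha(d|S_{r'}|)\cdot\Big(\frac pn+\sqrt\gamma\log n+\mathbf 1\big[\,|S_{r'}|<\gamma p\,\big]\Big).\tag{4}$$
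Charge this equally to the nodes of $S_{r'}$. Whenever a node is charged, its piece shrinks by a factor of at least 2. Whenever the indicator equals 1, the piece shrinks by a factor of at least $n^\alpha$. So each node pays $O_\alpha(d)(1+\sqrt\gamma\log^2n)=O_\alpha(d)$ in total. □

## 5 Structural Theorem

**Theorem 5.1.** *Let $\mathcal I$ be a 1-consistent acyclic instance with invariant relations. Suppose that one of its constraints, $H$, contains all variables. Then $\mathcal I$ has a solution in each of the following cases.*

*I. The algebra consists of the idempotent polymorphisms of a core of bounded width.*

*II. The algebra is $(D;f)$ for an idempotent special WNU operation $f$. Every constraint other than $H$ is binary, and if it has scope $(u,v)$ and relation $R$, then $\operatorname{pr}_{u,v}H\subseteq\overline R$.*

### 5.1 A Cycle-consistent Cover

A *cover* of $\mathcal I$ is a finite instance of the following form. Its variables are copies of variables of $\mathcal I$, with the same domains. Each of its constraints is a constraint of $\mathcal I$ applied to copies of the variables in its scope.

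**Lemma 5.2.** *For every $q$, the instance $\mathcal I$ has a cycle-consistent cover $\mathcal J$ with the following property. For every $q$-coloring of the variables of $\mathcal J$, there are colors $\chi_v$ such that each constraint of $\mathcal I$ has a copy in which the copy of each variable $v$ has color $\chi_v$.*

*Proof.* An *ordered poset* is a finite partial order together with a linear extension. Embeddings preserve and reflect both orders.

We use the Ramsey theorem for ordered posets (see [20, Theorem 1] for a proof and earlier references). For all ordered posets $\mathcal L$ and $\mathcal Q$, there is an ordered poset $\mathcal P$ with the following property. For every $q$-coloring of the embeddings $\mathcal L\to\mathcal P$, there is a copy of $\mathcal Q$ in $\mathcal P$ within which all these embeddings have one color. By iteration, this holds simultaneously for finitely many $\mathcal L$, each with its own coloring.

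Number the strongly connected components of the implication digraph in topological order. Let $\ell(v,A)$ be the number of the component of $(v,A)$. Then $\ell$ does not decrease along arcs, and $\ell(v,\cdot)$ is injective by acyclicity. Let $\mathcal L_v$ be the poset of subsets of $D_v$, linearly ordered by $\ell(v,\cdot)$.

For a constraint $e$ with relation $R_e$ and a variable $v$ in its scope, put
$$\iota_{e,v}(A)=\{\tau\in R_e:\tau_v\in A\}.$$
Let $\mathcal Q_e$ be the family of all these subsets of $R_e$, ordered by inclusion. The inclusion $\iota_{e,u}(A)\subseteq\iota_{e,v}(A')$ holds exactly when $e$ gives an arc $(u,A)\to(v,A')$. Hence $\ell$ is well defined and monotone on $\mathcal Q_e$. Order $\mathcal Q_e$ linearly by $\ell$, breaking ties by any linear extension. By 1-consistency, $\iota_{e,v}$ embeds $\mathcal L_v$ in $\mathcal Q_e$.

Let $\mathcal Q$ be the disjoint union of the $\mathcal Q_e$, with their linear orders concatenated. Take $\mathcal P$ from the Ramsey theorem for $\mathcal Q$ and all the $\mathcal L_v$. The variables of $\mathcal J$ are the pairs $(v,\varphi)$, where $\varphi:\mathcal L_v\to\mathcal P$ is an embedding. For each $e$ and each embedding $g:\mathcal Q_e\to\mathcal P$, apply $R_e$ to the variables $(v,g\circ\iota_{e,v})$. The coloring property holds by the choice of $\mathcal P$.

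The cover is 1-consistent because $\mathcal I$ is. Consider a closed walk $(v_0,\varphi_0),\dots,(v_j,\varphi_j)=(v_0,\varphi_0)$ in $\mathcal J$, and let $a\in D_{v_0}$. Let $A_i$ be the set of values reachable from $a$ after $i$ steps. If step $i$ uses a copy of $e$, then $\iota_{e,v_{i-1}}(A_{i-1})\subseteq\iota_{e,v_i}(A_i)$. Hence $\varphi_{i-1}(A_{i-1})\le\varphi_i(A_i)$ in the partial order of $\mathcal P$.

By transitivity, $\varphi_0(\{a\})\le\varphi_0(A_j)$. Since $\varphi_0$ is an embedding, $a\in A_j$. □

*Proof of Theorem 5.1, part I.* Kozik [16] proved that every cycle-consistent instance over such an algebra has a solution (see also [23, Theorem 5.7]). Color the variables of $\mathcal J$ by their values in a solution. The colors $\chi_v$ form a solution of $\mathcal I$. □

### 5.2 Shrinking the Domains

We recall Zhuk's definitions [24, Section 2]. Let $A$ be a finite algebra with an idempotent special WNU operation, and let $\emptyset\ne C\subsetneq B$ be subuniverses.

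- $C$ *absorbs* $B$ if some term operation takes values in $C$ whenever one argument is in $B$ and all others are in $C$. It is *binary absorbing* if the term can be chosen binary.
- $C$ is *central* in $B$ if it absorbs $B$ and $(a,a)\notin\operatorname{Sg}(\{a\}\times C\cup C\times\{a\})$ for all $a\in B\setminus C$.
- A congruence $\theta$ of $A$ is *irreducible* if there is a least subuniverse $\theta^*\supsetneq\theta$ of $A^2$ that is a union of products of $\theta$-blocks.
- $C$ is *dividing* in $B$ if it is the intersection of $B$ with a block of an irreducible congruence $\theta$, where $B^2\subseteq\theta^*$ and $B/\theta$ has no proper binary absorbing or central subuniverse.

If one block of $\theta$ gives a dividing subuniverse of $B$, then so does every block that meets $B$.

Write $B\lll A$ if there is a chain of subuniverses, possibly of length zero, from $A$ down to $B$ with the following property. Each member is binary absorbing, central or dividing in the previous one, or contains a subuniverse that is both binary absorbing and central in it. Write $C\le_MB$ if $C=B$ or $C$ is a nonempty intersection of dividing subuniverses of $B$.

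A *good reduction* of an instance is a family $B_v\lll D_v$ such that the instance restricted to the sets $B_v$ is 1-consistent.

We use four results of Zhuk. The first three are in [24, Section 2.3], and the fourth is [24, Lemma 37]. In (Z2) and (Z3), $R$ is an invariant relation that projects onto each factor $A_i$, and $C_i\le_MB_i\lll A_i$ for all $i$.

**(Z1)** If $B\lll A$ and $|B|>1$, then $B$ has a proper binary absorbing, central or dividing subuniverse. If $C\le_MB\lll A$, then $C\lll A$.

**(Z2)** Suppose that $\operatorname{pr}_1(R\cap\prod_iB_i)=B_1$ and that $B_1$ has no proper binary absorbing subuniverse. Then $E=\operatorname{pr}_1(R\cap\prod_iC_i)$ is empty or satisfies $E\le_MB_1$.

**(Z3)** Suppose that $R$ is binary, $R$ meets $B_1\times B_2$, and $\overline R$ meets $C_1\times C_2$. Then $R$ meets $C_1\times C_2$.

**(Z4)** Let $(B_v)$ be a good reduction of a cycle-consistent instance, and let $C$ be a proper binary absorbing or central subuniverse of some $B_y$. Then there is a good reduction $(C_v)$ with $C_v\subseteq B_v$ for all $v$ and $C_y\subseteq C$.

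*Proof of Theorem 5.1, part II.* The family $(D_v)$ is a good reduction. Let $(B_v)$ be a minimal one under inclusion. We show that all $B_v$ are singletons. By 1-consistency, they then form a solution. Suppose otherwise.

**Case I: some $B_y$ has a proper binary absorbing or central subuniverse $C$.** Take the cover $\mathcal J$ from Lemma 5.2 with $q=2^{|D|}$. Giving each copy of $v$ the set $B_v$ defines a good reduction of $\mathcal J$. As long as some copy of $y$ still has the set $B_y$, apply (Z4) to that copy and $C$. We end with a good reduction of $\mathcal J$ in which every copy of $y$ has a proper subset of $B_y$.

Color each variable of $\mathcal J$ by its set. Lemma 5.2 gives sets $C_v\subseteq B_v$ with $C_v\lll D_v$ and $C_y\ne B_y$. Every constraint of $\mathcal I$ is 1-consistent on these sets, because one of its copies is. So $(C_v)$ is a smaller good reduction of $\mathcal I$, a contradiction.

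**Case II: no $B_v$ has such a subuniverse.** By (Z1), some $B_y$ has a dividing subuniverse $C$. Put
$$H'=\Big\{\tau\in H\cap\prod_vB_v:\ \tau_y\in C\Big\},\qquad C_v=\operatorname{pr}_vH'.$$
By 1-consistency, $C_y=C$, so $H'$ is nonempty. By (Z2), $C_v\le_MB_v$, and hence $C_v\lll D_v$. The constraint $H$ is 1-consistent on $(C_v)$ by construction.

Consider another constraint, with scope $(u,v)$ and relation $R$. Let $E=\operatorname{pr}_v(R\cap(C_u\times B_v))$. This set is nonempty by 1-consistency, so $E\le_MB_v$ by (Z2). We claim that $C_v\subseteq E$.

Suppose that $a\in C_v\setminus E$. Then some dividing subuniverse of $B_v$ contains $E$ and misses $a$. The block of $a$ in the same congruence gives a dividing subuniverse $C'$ that contains $a$ and is disjoint from $E$. Choose $\tau\in H'$ with $\tau_v=a$. By the assumption on $H$, we have $(\tau_u,a)\in\overline R\cap(C_u\times C')$. By (Z3), $R$ meets $C_u\times C'$. So $C'$ meets $E$, a contradiction.

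This proves the claim, and the same argument applies with $u$ and $v$ exchanged. Thus $(C_v)$ is a smaller good reduction, again a contradiction. □

## 6 Lower Bounds

Let $\Gamma_0$ be the language on $\mathbb F_2^2$ that consists of the relations $\varphi(x)=\psi(y)$, where $\varphi,\psi:\mathbb F_2^2\to\mathbb F_2$ are affine. It is preserved by $x+y+z$, so it is tractable.

**Theorem 6.1.**

*I. For some $\eta>0$, it is NP-hard to distinguish between two cases for unweighted instances over $\Gamma_0$ without hard constraints. In the first, some assignment violates at most one constraint at each variable. In the second, every assignment violates at least $\eta n\log n$ constraints.*

*II. Consider linear equations over $\mathbb F_{512}$ with at most three variables each, in the model of Definition 1.1. For every constant $C$, it is NP-hard to find a solution of cost at most $b(V)\log^Cn$.*

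*III. Fix $C>1$ and let $m=n\log^Cn$. Unless NP = RP, no polynomial-time algorithm achieves cost $o(m\log n/\log\log n)$ with probability $2/3$ against every adversary in the semi-random model for $\Gamma_0$.*

*IV. Let $\Gamma$ have arity $k$ and not be tractable, and fix $\delta>0$. It is NP-hard to find an assignment of cost $O(n^{k-\delta})$ for a satisfiable unweighted instance.*

Parts I–III follow from one reduction. A *gadget* over a fixed finite field $\mathbb F$ consists of linear forms $F_x(y)$ in $y\in\mathbb F^t$ and a list of *checks*. A check is a linear equation in the values $F_x$. After substitution, it must be equivalent to $y_i=0$, or to $y_i=y_{i'}$ for some $i\ne i'$.

Dinur and Steurer [9] proved that, for every constant $C'$, it is NP-hard to distinguish Label Cover instances of size $N$ and value 1 from those of value at most $\log^{-C'}N$. The alphabet $\Sigma$ has size at most $N$. We combine the linearization of Label Cover from [1] with Valiant–Vazirani isolation.

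**Lemma 6.2.** *Let $t$ be a power of two, and suppose that we are given a Label Cover instance and a gadget. In time polynomial in their sizes and $t$, we can construct hard linear equations and disjoint copies of the gadget's variables and checks, with the following properties.*

- *If the value is 1, some solution of the hard equations assigns to each copy the values $F_x(y)$, for a vector $y$ with at most one nonzero entry.*
- *If the value is less than $1/(2t^2)$, every solution violates at least a $3/64$ fraction of the checks.*

*Proof.* Give each vertex $u$ a vector of variables $z_u\in\mathbb F^\Sigma$ whose entries sum to 1. For each edge $(u,v)$ with projection $\pi$, require $z_v(a')=\sum_{\pi(a)=a'}z_u(a)$ for all $a'$.

Let $\ell$ be least with $2^\ell\ge4|\Sigma|$. A *seed* consists of scalars $\rho_0,\dots,\rho_\ell\in\mathbb F$ and a map $(g,\theta):\Sigma\to[t]\times[2^\ell]$ from a pairwise independent family. There are polynomially many seeds. For each edge $(u,v)$ and each seed, make a copy of the gadget. Force its variables to equal $F_x(y)$, where
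$$y_i=\sum_{j=0}^{\ell}\rho_j\sum_{a:\ g(a)=i,\ \theta(a)\le2^j}z_u(a).$$
If the value is 1, take each $z_u$ to be the indicator vector of the label of $u$. This gives the first property.

Now consider any solution. Suppose that $z_u$ has fewer than $t$ nonzero entries. Then so does $z_v$, and every element of the support of $z_v$ has a preimage in the support of $z_u$. Random labels from the supports therefore satisfy the edge with probability at least $1/t^2$. So if the value is less than $1/(2t^2)$, the support of $z_u$ has size at least $t$ for at least half of the edges.

Fix such an edge and a check, and choose a random seed. Let $Y_j$ count the elements $a$ of the support for which $g(a)$ is one of the check's indices and $\theta(a)\le2^j$. The mean of $Y_j$ doubles with $j$, from at most $1/2$ to at least 1. So for some $j$, the mean $\lambda$ lies in $[1/4,1/2]$. Pairwise independence gives $\Pr(Y_j=1)\ge\lambda-\lambda^2\ge3/16$. When $Y_j=1$, the coefficient of $\rho_j$ in the check is nonzero, and the check fails with probability at least $1/2$. The product $\frac12\cdot\frac3{16}\cdot\frac12$ is $3/64$. □

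*Proof of Theorem 6.1.* In all applications of Lemma 6.2, $t$ is polylogarithmic in $N$. We split long hard equations into equations on at most three variables by adding auxiliary variables.

**Part I.** Let $K$ and $q$ be powers of two with $K^q\le N$. Take $\mathbb F=\mathbb F_2$ and $t=qK$. For $x\in[K]^q$, let $F_x(y)=\sum_{i\le q}y_{i,x_i}$. The checks are $F_x=F_{x'}$, for all $x,x'$ that differ in exactly one coordinate. If $y$ has at most one nonzero entry, the violated checks form disjoint stars with $K-1$ leaves each.

To express the system over $\Gamma_0$, store each bit in the first coordinate of a variable. For each hard equation on three bits, add a variable that holds two of them. Duplicate the gadget variables and their checks, tying the duplicates by hard equalities, until the gadget variables make up at least half of all $n_0$ variables. The number of checks is now $Q=\Theta(qKn_0)$.

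Next, replace each variable by a cloud of $L\ge Q$ copies, and make all constraints soft as follows.

- Put equality constraints, on both coordinates, between all pairs in a cloud.
- Replace a hard constraint by all $L^2$ copies of it.
- Replace a check by $L$ copies that form a perfect matching.

If the Label Cover value is 1, the violated constraints still form disjoint stars.

Suppose that the value is less than $1/(2t^2)$ and that some assignment has cost at most $QL/50$. In each cloud, the most popular value has at least $L/4$ copies. So the equality constraints force it to have at least $3L/4$ copies. The popular values then satisfy all the hard constraints, since $(3L/4)^2>QL/50$. Hence they violate at least $3Q/64$ checks, each of which costs at least $L/2$. This is a contradiction. So every assignment has cost $\Omega(qK\cdot Ln_0)$.

Taking $K=2$, $q=\Theta(\log N)$ and $L=Q$ proves part I.

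**Part II.** We use Efremenko's three-query locally decodable code [10]. It consists of explicit linear forms $F_x(y)$ over $\mathbb F_{512}$, indexed by an abelian group $G$ of size $\exp\exp O(\sqrt{\log t\log\log t})$. For each $i\le t$, there are two shifts $g_i,g_i'\in G$ with the following property. For every $x$, a fixed linear combination of $F_x$, $F_{x+g_i}$ and $F_{x+g'_i}$ is a nonzero multiple of $y_i$.

Let the checks say that these $t|G|$ combinations vanish. If $y$ has at most one nonzero entry, each variable lies in at most three violated checks. Give the gadget variables budget 3 and all other variables budget 0. Take $t=\Theta(\log^{C+1}N)$, so that $|G|\le N$. In the low-value case, every solution has cost $\Omega(t\,b(V))$, which exceeds $b(V)\log^Cn$.

**Part III.** Let $n$ be a sufficiently large fixed power of $N$, and put $d=\log^Cn$. Use the construction of part I with $d/64<K\le d/32$, $q=\Theta(\log N/\log K)$ and $L=\lfloor n/(4n_0)\rfloor$. Pad it to $n$ variables. In the low-value case, every assignment has cost $\Omega(qKn)=\Omega(m\log n/\log\log n)$.

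In the case of value 1, the violated scopes form disjoint oriented stars on at most $n/4$ variables. We embed these stars in the random digraph $\mathcal W$ one at a time, with centers in one half of $V$ and leaves in the other. Each new center has at least $n/4$ unused candidate leaves, and its arcs have not been examined yet. With probability $1-e^{-\Omega(d)}$, it has at least $2K$ in-neighbors and $2K$ out-neighbors among them. So all stars embed with probability $1-o(1)$.

The adversary can run this procedure after privately permuting $V$ at random. Its output is then within total variation distance $o(1)$ of a uniformly random relabeling of our instance. We can generate that relabeling ourselves, run the algorithm, and check the cost of its answer. This decides the Label Cover problem in RP.

**Part IV.** Take any instance of CSP($\Gamma$) with $N$ variables. Replace each variable by $L$ copies, and each constraint by all its $L^k$ copies. A satisfiable instance stays satisfiable. If the instance is unsatisfiable, the most popular values of any assignment violate some original constraint. So at least $(L/|D|)^k$ copies are violated. When $L$ is a sufficiently large power of $N$, this exceeds $n^{k-\delta/2}$, where $n=NL$. □

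## References

[1] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

[2] L. Barto, M. Kozik. Robustly solvable constraint satisfaction problems. *SIAM J. Comput.*, 2016.

[3] Z. Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.

[4] J. Brakensiek, L. Ciardo, V. Guruswami, A. Potechin, S. Živný. New algorithms and hardness results for robust satisfiability of (promise) CSPs. arXiv:2602.10368.

[5] A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.

[6] M. Charikar, N. Gupta, R. Schwartz. Local guarantees in graph cuts and clustering. *IPCO*, 2017.

[7] V. Cohen-Addad, T. d'Orsi, A. Mousavifar. A near-linear time approximation algorithm for beyond-worst-case graph clustering. arXiv:2406.04857.

[8] V. Dalmau, A. Krokhin. Robust satisfiability for CSPs: hardness and algorithmic results. *ACM Trans. Comput. Theory*, 2013.

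[9] I. Dinur, D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[10] K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 2012.

[11] G. Even, J. Naor, B. Schieber, M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 1998.

[12] V. Guruswami, J.-T. Hsieh, P. Kothari, P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. *FOCS*, 2023.

[13] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

[14] S. Khanna, M. Sudan, L. Trevisan, D. Williamson. The approximability of constraint satisfaction problems. *SIAM J. Comput.*, 2001.

[15] A. Kolla, K. Makarychev, Y. Makarychev. How to play unique games against a semi-random adversary. *FOCS*, 2011.

[16] M. Kozik. Solving CSPs using weak local consistency. *SIAM J. Comput.*, 2021.

[17] K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Approximation algorithms for semi-random graph partitioning problems. arXiv:1205.2234; *STOC*, 2012.

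[18] K. Makarychev, Y. Makarychev, A. Vijayaraghavan. Constant factor approximation for Balanced Cut in the PIE model. *STOC*, 2014.

[19] P. Seymour. Packing directed circuits fractionally. *Combinatorica*, 1995.

[20] S. Solecki, M. Zhao. A Ramsey theorem for partial orders with linear extensions. arXiv:1409.5846.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[22] D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM*, 2020.

[23] D. Zhuk. Strong subalgebras and the constraint satisfaction problem. arXiv:2005.00593.

[24] D. Zhuk. A simplified proof of the CSP Dichotomy Conjecture and XY-symmetric operations. arXiv:2404.01080, version of October 2024.
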